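# Exponential Lower Bounds on Numerical Precision of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision guarantees for a neural network are usually computed from its trained weights. We ask how much precision the architecture alone can demand, when the fixed-point weights may be chosen freely and only the decisions have to match. The answer is exponential in the width, already for two inputs, one hidden layer of $n$ ReLUs, and ten classes. For uniform inputs and polynomially small mismatch probability $p$, the worst-case precision is $2^{\Theta(n)}\log(1/p)$ bits. For some inputs of polynomially bounded density, $2^{n^{0.99}}$ bits are needed even when a small constant mismatch and a small constant fraction of extra units are allowed. In contrast, $O(n\log(n/p))$ bits suffice if there are only two classes, or if the width is tripled.

## 1. Introduction

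The hardware cost of a neural network depends on its size and on the precision of its weights and activations. Sakr, Kim & Shanbhag (2017) related precision to the *mismatch probability*, the probability that a floating-point network and its fixed-point counterpart decide differently. Their bounds depend on the margins and derivatives of the trained network, and the sharper one decays double exponentially in the precision. In their MNIST experiment, a narrow multi-bit network cost less than a wide binary one.

Suppose that such an analysis asks for a very large precision. The fault might lie with the particular weights, and another network of the same shape might make nearly the same decisions with few bits. Is this always so? We show that it is not. The required number of bits can be exponential in the number of weights.

### 1.1. Related Work

When weights are bounded and error is measured on the numerical outputs, rounding works well. At fixed depth, the number of bits is logarithmic in the width and in the inverse error (Gonon et al., 2022; Ou et al., 2024). This does not control decisions, since the outputs may be nearly tied on most inputs.

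Lower bounds for decisions are known for linear classifiers. A threshold gate on $n$ Boolean inputs can need $\Theta(n\log n)$ bits per weight (Håstad, 1994), although $O(\log n)$ bits suffice for constant error under the uniform distribution (Servedio, 2007). Diakonikolas et al. (2026) gave multiclass linear classifiers whose accurate approximation under Gaussian inputs forces weights exponentially large in the number of classes. In these results the number of *bits* is polynomial.

Exponential bit counts are known for exact problems. Goodman et al. (1989) obtained them for realizing order types, by repeated squaring. Exact training of neural networks is $\exists\mathbb R$-complete (Abrahamsen et al., 2021), even with two inputs, two outputs and one fully connected hidden layer (Bertschinger et al., 2023). These constructions need every constraint to hold, and the two on networks prescribe exact numerical outputs.

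We borrow repeated squaring from Goodman et al. From Bertschinger et al. we borrow the use of bundles of parallel lines, held in place by a tight budget of hidden units. Our new ingredient is a squaring step enforced by class labels alone, at points that may be moved by an inverse polynomial amount. Placing such steps on the graphs of Schnitger (1983) makes the bound survive a constant fraction of wrong decisions.

### 1.2. Contributions

- We determine the *worst-case precision* of the $2$–$n$–$10$ architecture under uniform inputs. It is $2^{\Theta(n)}\log(1/p)$ bits for mismatch $p\le n^{-180}$.
- We show that *nearly exponential precision is needed at constant mismatch*, for a suitable input density, even if the fixed-point network is slightly wider.
- We prove both lower bounds for *weights and activations separately*. Unlimited precision in one does not relieve the other.
- We show that *two classes, or three times the width,* bring the precision down to nearly linear.

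## 2. Fixed-Point Counterparts

### 2.1. Setup

The input $\mathbf x=(x_1,x_2)$ lies in $\mathcal X=[-\frac12,\frac12]^2$. A network of width $n$ with $M$ classes has outputs

$$z_k(\mathbf x)=b_k+\sum_{h=1}^n w_{kh}\,[\ell_h(\mathbf x)]_+,\qquad k=0,\dots,M-1,$$

where the pre-activations $\ell_h$ are affine and $[u]_+=\max(u,0)$. The *line* of unit $h$ is $\{\ell_h=0\}$. The decision is the index of the largest output, with ties going to the smallest index. We count biases as weights.

A *floating-point* network has real weights. Positive rescaling puts them in $[-1,1]$ without changing any decision, and the hidden activations then lie in $[0,2]$.

We assume that the input has a density bounded by $\kappa$. Without such an assumption, even a single threshold can need unbounded precision.

### 2.2. Quantization and Mismatch

Let $\Delta_W=2^{-(B_W-1)}$ and $\Delta_A=2^{-(B_A-1)}$. The weights of a *fixed-point* network are multiples of $\Delta_W$ in $[-1,1]$. Activation quantization follows the model of Sakr et al.: each input and hidden activation receives independent noise, uniform on $[-\Delta_A/2,\Delta_A/2]$. We also allow $B_A=\infty$, meaning exact activations, and $B_W=\infty$, meaning real weights in $[-1,1]$.

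The mismatch probability $p_m$ is the probability, over the input and the noise, that the two decisions differ. The fixed-point weights need not be close to the floating-point ones. Our lower bounds therefore cover every method of rounding, rescaling or retraining the weights.

## 3. Bounds on Precision

### 3.1. Upper Bound

We first show that the architecture does determine a sufficient precision.

**Theorem 1.** *Let $0<p<1/2$ and $t=\log_2(nM\kappa/p)$. Every floating-point network of width $n$ with $M$ classes has fixed-point counterparts with $p_m\le p$ and*

*(a) width $n$ and $B_A,B_W\le 2^{O(nM)}\,t$;*

*(b) width $n$ and $B_A,B_W=O(nt)$, if $M=2$;*

*(c) width $3n$ and $B_A,B_W=O(nMt)$.*

*Proof.* Let $\Gamma$ be the grid of spacing $1/N$ in $\mathcal X$, where $N$ is the least power of two above a large constant times $\kappa n^2M^2/p$. Suppose that a network of width at most $3n$ has integer weights bounded by $2^\beta$, and reproduces the floating-point decisions on $\Gamma$ without ties. We claim that $O(\beta+t)$ bits then suffice.

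Consider the lines of the units of both networks. For each of the $O(n^2)$ linear regions of the floating-point network, add the lines on which two distinct affine outputs are equal. Each line meets $O(N)$ closed grid squares, so the squares met have total probability at most $p$.

On any other square both networks are affine and the floating-point decision is constant. The integer network makes this decision with margin at least $1/N$ at the corners, and hence throughout the square.

Now scale both layers by $2^{-\beta}$, except that the output biases are scaled by $2^{-2\beta}$. This gives $B_W=2\beta+1$ and margin at least $2^{-2\beta}/N$. Noise moves each output by $O(n\Delta_A)$, so $B_A=O(\beta+t)$ suffices. This proves the claim.

It remains to find the integer network. Perturb the floating-point biases so that, on $\Gamma$, the decisions are unchanged, there are no ties, and no pre-activation vanishes. Fix the signs of all pre-activations on $\Gamma$.

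(a) Keeping these signs and decisions is a feasible system of strict inequalities of degree at most two. It has $O(nM)$ unknowns and $O(t)$-bit integer coefficients. A feasible system of strict inequalities of degree at most $d$ (where $d\ge2$), in $k$ unknowns and with $\tau$-bit integer coefficients, has a rational solution of bit length $\tau d^{O(k)}$ (Basu et al., 1996). Clearing denominators layer by layer gives $\beta=2^{O(nM)}t$.

(b) Write $z_1-z_0=b+\sum_h \sigma_h[\ell_h]_+$ with $\sigma_h\in\{0,\pm1\}$, by absorbing magnitudes into the $\ell_h$. With the $\sigma_h$ fixed, the system is linear and homogeneous in $3n+1$ unknowns. By Cramer's rule, a feasible system of this kind in $k$ unknowns has an integer solution of $O(k(t+\log k))$ bits.

(c) The same fact with $k=3$ gives an integer affine form $L_h$ of $O(t)$ bits that has the sign of $\ell_h$ on $\Gamma$. After multiplying by $N$, we have $|L_h|\ge1$ on $\Gamma$. Choose $\phi,\phi'\in\{x_1,x_2,1\}$ that complete $L_h$ to a basis of the affine functions.

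The forms $2L_h$, $2L_h+\phi$ and $2L_h+\phi'$ all have the sign of $\ell_h$ on $\Gamma$, and $\ell_h$ lies in their span. On $\Gamma$, therefore, $[\ell_h]_+$ is a linear combination of their positive parts. Fix these $3n$ units. The output weights must satisfy a feasible homogeneous linear system in $O(nM)$ unknowns, so $\beta=O(nMt)$. ∎

The linearization in (b) is that of Arora et al. (2018). Part (c) is related to the conversion of gated units into ReLUs by Mishkin et al. (2022). In both parts one layer can be fixed, which leaves a linear problem. We show next that the exponential cost in (a) is unavoidable.

### 3.2. Matching Lower Bound

**Theorem 2.** *Let $n$ be large, let $p\le n^{-180}$, and let the input be uniform on $\mathcal X$. There is a ten-class floating-point network of width $n$ such that every fixed-point network of width $n$ with $p_m\le p$ has*

$$\min(B_A,B_W)\ge 2^{\Omega(n)}\log_2(1/p).$$

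Both of our lower bounds come from the following lemma, which turns a graph into a network.

**Lemma 1.** *Let $G$ be a simple directed acyclic graph with $m$ vertices and $T$ edges. Suppose that its edges have three colors, and that edges sharing a vertex have different colors. Put $n=7m+3T+8$, and let $Q\ge n^3$ be an integer exceeding an absolute constant.*

*There are a ten-class floating-point network of width $n$ and $P$ disjoint squares of side $Q^{-29}/4$ in $\mathcal X$, where $n\le P\le24n$, with the following property. Let the input be uniform on the union of the squares. Suppose that a fixed-point network has width at most $n+e$ and $p_m\le e/(4P)$. Then one can delete at most $22e+120$ edges of $G$ so that every remaining directed path, with $K\ge1$ edges, satisfies*

$$\min(B_A,B_W)\ge \tfrac1{12}\,2^{K}\log_2Q. \tag{1}$$

We explain the mechanism here and prove the lemma in the supplementary section.

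Take three nearly parallel lines whose affine forms have a small determinant $\delta$. Their units can form a ridge of height $A$ that cancels on its far side, leaving a residual slope of order $A\delta$. Class labels cannot measure either quantity. However, where two ridges or residuals overlap with opposite signs, the label shows which is larger. A cycle of four such comparisons eliminates the unknown heights and leaves $|\delta'|=O(|\delta_1\delta_2|)$ for three determinants.

Each vertex of $G$ carries two determinants, and each edge enforces this inequality. Further labels hold almost all hidden units in place. A nonzero determinant of fixed-point weights is at least $\Delta_W^3$, so each edge of a path doubles the required precision.

*Proof of Theorem 2.* Let $G$ be a directed path on $m$ vertices, where $n-9\le10m+5\le n$. Apply Lemma 1 with $e=9$ and $Q=\lfloor p^{-1/59}\rfloor\ge n^3$, and pad the network with unused units.

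The squares have total area $PQ^{-58}/16$. Conditioned on them, the mismatch is at most $16/(PQ)\le e/(4P)$. Deleting at most $318$ edges leaves a path with $\Omega(n)$ edges, and (1) gives the result. ∎

Theorems 1(a) and 2 together give the worst-case precision $2^{\Theta(n)}\log(1/p)$. This is consistent with the bounds of Sakr et al., whose constants depend on the weights. It shows that a bound valid for the whole architecture can decay only single exponentially in the precision, at a rate exponentially small in the width.

### 3.3. Lower Bound at Constant Mismatch

A designer usually accepts a fixed mismatch and can afford a few more units. Small allowances of either kind do not remove the obstacle.

**Theorem 3.** *For every $\gamma<1$ there is $p_0>0$ such that the following holds for infinitely many $n$. There are a ten-class floating-point network of width $n$ and an input density bounded by $n^{O(1)}$ for which every fixed-point network of width at most $(1+p_0)n$ with $p_m\le p_0$ has*

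$$\min(B_A,B_W)\ge 2^{\,n^{\gamma}}.$$

*Proof.* Fix $\gamma'\in(\gamma,1)$. Schnitger (1983) proved that there are constants $c>0$ and $d$, and directed acyclic graphs of degree at most $d$ with arbitrarily many edges $s$, in which deleting any $cs$ edges leaves a directed path with at least $s^{\gamma'}$ edges.

Replace each vertex of such a graph by a directed path with one node for each incident edge, the incoming edges coming first. The original edges now form a matching and receive one color. The new edges alternate between the other two colors.

Deleting a new edge does no more harm than deleting the at most $d$ original edges at its vertex. Hence the resulting graph $G$ keeps a path with $s^{\gamma'}$ edges after any $cs/d$ deletions.

Apply Lemma 1 with $Q=n^3$ and $e=4Pp_0\ge p_0n$. Here $n=\Theta(s)$, and the input density is at most $16Q^{58}$. For small $p_0$ and large $n$ we have $22e+120\le cs/d$ and $s^{\gamma'}\ge n^\gamma$. The result follows from (1). ∎

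## 4. Comparison of Costs

Sakr et al. measure complexity in two ways. The *representational cost* is the number of bits in all weights and activations. The *computational cost* is the number of full adders, which is of order $B_AB_W$ per multiplication. Table 1 evaluates both for the network of Theorem 3.

| Width of the fixed-point network | Precision (bits) | Representational cost | Computational cost |
|---|---|---|---|
| At most $(1+p_0)n$ | $\ge 2^{n^\gamma}$ | $\ge 2^{n^\gamma}$ | $\ge 4^{n^\gamma}$ |
| $3n$ | $O(n\log n)$ | $O(n^2\log n)$ | $O(n^3\log^2n)$ |

*Table 1: Costs of reaching mismatch $p_0$, from Theorem 3 and Theorem 1(c).*

In the MNIST experiment of Sakr et al., extra bits were cheaper than extra width. Here a factor of three in width saves a nearly exponential factor in both costs.

## 5. Conclusion

We bounded the precision needed to reproduce the decisions of an arbitrary network of a given shape. With one hidden layer and ten classes it is exponential in the width. With two classes, or three times the width, it is nearly linear.

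These are worst-case results, and we do not claim that training produces such networks. The constants have not been optimized, and $p_0$ is small. Activations are exact or follow the additive noise model, so a network that exploits deterministic rounding as an extra nonlinearity is not covered.

It remains open whether three classes suffice for the lower bounds, whether Theorem 3 holds for uniform inputs, and which widening factor between $1+p_0$ and $3$ first makes the precision polynomial.

## Supplementary Section: Proof of Lemma 1

We use the coordinates $(x,y)=8Q^2\mathbf x$. Implied constants are absolute, and $o(1)$ refers to $Q\to\infty$. Number the vertices so that every edge $(i,j)$ has $i<j$. Put

$$\omega=Q^{-5},\qquad \epsilon_i=Q^{-10\cdot6^i}.$$

### A.1. Hidden Layer

Choose distinct integers $a_1,\dots,a_m\in[1,Q]$. The *axis* of vertex $i$ is the line $y-a_ix+a_i^2=0$. Axes $i$ and $j$ meet at $v_{ij}=(a_i+a_j,\,a_ia_j)$. No third axis $k$ passes through this point, since its defining form takes the value $(a_k-a_i)(a_k-a_j)$ there.

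We impose two conditions:

- Distinct edges have distinct products $a_ia_j$.
- Three edges without a common vertex have non-collinear points $v_{ij}$.

The collinearity determinant is a nonzero polynomial in the $a_i$. Indeed, if two of the edges share a vertex, their points span an axis that misses the third point. If the edges are disjoint, varying one $a_i$ moves one point along an axis that contains neither of the others.

The product of all the polynomials that must not vanish has degree at most $m^2+T^2+T^3<Q$. So a valid choice exists in $\{1,\dots,Q\}^m$.

Let $s_i=(y-a_ix+a_i^2)/\omega$. The *bundle* of vertex $i$ consists of two *triples* of units and a seventh unit, with pre-activations

$$(s_i-2,\ \ s_i-3+\epsilon_ix,\ \ s_i-4),\qquad (s_i-8,\ \ s_i-9+\epsilon_ix,\ \ s_i-10),\qquad s_i-14 .$$

Each edge $(i,j)$ has three *reset* units, with pre-activations

$$y-a_ia_j+\tfrac14,\qquad y-a_ia_j+\tfrac12,\qquad y-a_ia_j+\tfrac34-\omega x .$$

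We call the lines of these $n_0=7m+3T$ units *marked*. Over $-1\le x\le0$, their heights lie in $[-2Q^2,Q^2]$ and differ pairwise by at least $\omega/2$. Their slopes are $O(Q)$.

The three *rulers* are the vertical lines $x=X$ for $X\in\{-1,-Q^{-8},0\}$. The last eight units have pre-activations $y+3Q^2$, $1-x$, and $\pm(x-X)-Q^{-8}/3$ for each ruler.

For an edge $(i,j)$, use the local coordinates $\xi=s_j$ and $\eta=s_i$. Then

$$x=a_i+a_j+\omega\,\frac{\eta-\xi}{a_j-a_i}. \tag{2}$$

The *zone* of the edge is the set where $-2\le\xi\le15$ and $-1\le\eta\le13$. It lies within $O(Q^{-4})$ of $v_{ij}$. The lines meeting it are the seven lines of bundle $j$ and the two triples of bundle $i$. The lines of other bundles and of reset units stay at vertical distance at least $1/5$.

Every line in the plane meets at most three zones. To see this, note that a nondegenerate triangle with integer vertices and sides $O(Q^2)$ has altitudes $\Omega(Q^{-2})$. So any three zones met by one line belong to edges with a common vertex, and $G$ has degree at most three.

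For an affine function $f$, let $\|f\|$ be its largest absolute coefficient in the basis $(\xi,\eta,1)$. Suppose that $\ell_1,\ell_2,\ell_3$ are within $O(Q^{-2})$, in this norm, of $\eta-u+1$, $\eta-u$, $\eta-u-1$, where $u\in\{3,9\}$. Let $\delta$ be their determinant in this basis. If $J$ is a linear combination of them with coefficient $A$ on $\ell_1$, then $A\delta=\det(J,\ell_2,\ell_3)$. Hence

$$\delta=O(Q^{-2}),\qquad |A\delta|=|\partial_\xi J|+O(Q^{-2}\|J\|). \tag{3}$$

The same holds with $\xi$ and $\eta$ exchanged.

### A.2. Input Distribution

The squares of the lemma have side $2Q^{-27}$ in the coordinates $(x,y)$. We call their centers *probes*.

A *gate* is a vertical segment of length $2Q^{-16}$, centered where a marked line meets a ruler. Its midpoint and its two endpoints are probes.

Each zone contains $44$ probes. Put $h_r=\xi-40(\eta-6r)$ for $r=0,1,2$. For each $r,q\in\{0,1,2\}$, *group* $(r,q)$ consists of the four points with $\xi=6q\pm1$ and $h_r=\pm\frac12$. These points satisfy $|\eta-6r|<\frac12$. The other eight probes form four pairs, given in the coordinates $(\xi,\eta)$:

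- (I) the two points with $\xi=14.5$ and $h_0=\pm\frac12$;
- (II) $(12,\,8.5)$ and $(14.5,\,8.5)$;
- (III) $(6q-6,\,2.5)$ and $(6q-3.5,\,2.5)$, for $q=1,2$.

Thus $P=9n_0+44T$, and the squares are disjoint.

### A.3. Output Layer

Set $z_0=0$. The other nine outputs are defined as follows.

**Six outputs for the gates.** Order the marked lines by their height on the rulers. We define one output for each ruler and each parity in this order. Along its ruler, the output is piecewise linear with these values:

- $Q^{-19}$ at the marked lines of its parity;
- $-1$ at the other marked lines, and for $y\le-3Q^2$.

Above the top line its slope is $-1$. This function is a constant plus a combination of the marked units and the unit $y+3Q^2$, and this combination defines the output on the whole plane.

Its slopes next to a peak have magnitude between $1/(4Q^2)$ and $O(Q^5)$. So it equals $Q^{-19}$ at the midpoints of its own gates, and is at most $-Q^{-19}$ at every other probe on its ruler. Its Lipschitz constant in the plane is $O(nQ^6)=O(Q^7)$, so these signs persist on the squares.

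Finally, subtract a large multiple of the two units $\pm(x-X)-Q^{-8}/3$. This changes nothing on the squares of its ruler and makes the output negative on all other squares.

**A function for each zone.** Fix an edge $(i,j)$ and write $\epsilon=\epsilon_i$. Put

$$g_0=\epsilon^{-3}h_0,\qquad g_1=-h_1,\qquad g_2=h_2 .$$

By (2), each triple of bundle $i$ has $|\delta|=2\epsilon\omega/|a_j-a_i|\neq0$. For $r=1,2$, give triple $r$ the coefficients with which its three forms sum to $g_r-g_{r-1}$. By (3), the coefficients $A_r$ of the first units satisfy

$$\epsilon^{-4}\le|A_1|=O(Q^6\epsilon^{-4}),\qquad \epsilon^{-1}\le|A_2|=O(Q^6\epsilon^{-1}).$$

Give both triples of bundle $j$ the coefficients $-\operatorname{sign}(A_1)\,\epsilon^{-5}(1,-2,1)$. Give its seventh unit the coefficient $-\operatorname{sign}(A_2)\,\epsilon^{-2}$. Let $F_{ij}$ be $g_0$ plus this combination of thirteen units.

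A fully active triple of bundle $j$ contributes $O(\epsilon^{-5}\epsilon_jQ)=o(1)$, because $\epsilon_j\le\epsilon^6$. Comparing magnitudes gives the following signs of $F_{ij}$:

- On group $(r,q)$, it has the sign of $(-1)^rh_r$.
- On pair (I), it has the sign of $h_0$.
- On pair (II), it has the sign of $A_2$ at the first point and the opposite sign at the second.
- On each pair (III), it has the sign of $A_1$ at the first point and the opposite sign at the second.

Local coordinates vary by $o(1)$ on a square, so these signs also persist on the squares.

**Three outputs for the zones.** For a color $k\in\{1,2,3\}$, each vertex lies on at most one edge $(i,j)$ of color $k$. Give its bundle the coefficients that it has in $F_{ij}$, and give coefficient zero to every bundle unit not assigned in this way. On each zone of color $k$, the resulting function $z_k$ differs from $F_{ij}$ by an affine function.

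The reset units of an edge vanish on all lower zones and span all affine functions on their own zone. Going through the zones from the bottom up, choose their coefficients so that $z_k=F_{ij}$ on zones of color $k$ and $z_k<0$ on the other zones. Then subtract a large multiple of $[1-x]_+$. This changes nothing on the zones and makes $z_k$ negative on the squares of all gates.

The decision is now constant on each square. The three probes of a gate have labels $0,k,0$ for some $k\ne0$. A probe in a zone of color $k$ has label $k$ if $F_{ij}>0$ there, and label $0$ otherwise.

### A.4. Most Hidden Units Are Held in Place

Consider a fixed-point network as in the lemma. Its noisy input is a uniformly random probe plus an independent shift. The shift is the sum of the position within the square and the input noise.

Fix a shift for which the conditional mismatch is at most $e/(4P)$, and absorb it into the hidden biases. This changes neither the input weights nor the determinant of the coefficients of any three units.

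Call a probe *passed* if it receives its label with probability at least $3/4$ over the hidden noise. At most $e$ probes are not passed. The noise in a difference of outputs is symmetric. Hence the noiseless difference $F=z_k-z_0$ of the fixed-point network satisfies

$$F>0\ \text{ at passed probes of label }k,\qquad F\le0\ \text{ at passed probes of label }0. \tag{4}$$

A unit *crosses* a gate if its line is not vertical and meets the gate. A unit crosses at most one gate on each ruler. If no unit crosses a gate, then $F$ is affine along it, and by (4) one of its probes is not passed. So at least $3n_0-e$ gates are crossed.

Suppose that a unit crosses three gates. The rulers $x=-1$ and $x=0$ show that its line has slope $O(Q^2)$. The two close rulers are $Q^{-8}$ apart, and $O(Q^{-6})<\omega/2$. So the gates crossed on these two rulers belong to the same marked line.

The slope and intercept of the unit's line are then within $2Q^{-8}$ of those of this marked line, and the third gate belongs to it as well. For each marked line that has such a unit, choose one and call it the *twin* of that line. Call all other units *stray*.

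Let the network have $n'\le n_0+8+e$ units, of which $\nu$ are twins. A stray unit crosses at most two gates that no twin crosses. Therefore

$$3n_0-e\le3\nu+2(n'-\nu).$$

It follows that at most $3e+16$ marked lines lack a twin, and that at most $4e+24$ units are stray.

Call an edge *clean* if all three of the following hold:

- Every line of its two bundles has a twin.
- No line of a stray unit meets its zone.
- All its probes are passed.

A missing twin or a stray unit affects at most three edges. So at most

$$3(3e+16)+3(4e+24)+e=22e+120$$

edges are not clean. These are the edges that we delete.

### A.5. Squaring on a Clean Edge

Let $(i,j)$ be a clean edge of color $k$, and let $F=z_k-z_0$. Normalize the form of each twin in its two bundles to have $y$-coefficient $1/\omega$. By (2), these forms are within $O(Q^{-2})$ of the corresponding $\eta-u$ or $\xi-u$.

The only lines meeting the zone are the twins of the thirteen marked lines that meet it. Since $[-\ell]_+=[\ell]_+-\ell$, on the zone $F$ is an affine function plus a combination of the positive parts of these thirteen forms.

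For triple $r$ of bundle $i$, let $A_r$ now denote the coefficient of its first twin, and $\delta_r$ the determinant of its twins. Define $A'_q$ and $\delta'_q$ in the same way for triple $q$ of bundle $j$. Let $A'_3$ be the coefficient of the seventh twin of bundle $j$.

Let $f_{rq}$ be the affine expression for $F$ when the first $r$ triples of bundle $i$ and the first $q$ triples of bundle $j$ are active, and the rest of the thirteen forms are inactive. Then $F=f_{rq}$ on group $(r,q)$. Write

$$(-1)^rf_{rq}=c_1h_r+c_2(\xi-6q)+c_3.$$

Applying (4) at the four probes gives $c_1>0$ and $|c_2|+|c_3|\le c_1/2$. Thus

$$(-1)^r\partial_\xi f_{rq}\ge c_1/2>0,\qquad \|f_{rq}\|=O(|\partial_\xi f_{rq}|).$$

For $r=1,2$, the difference $J_r=f_{rq}-f_{r-1,q}$ is the combination of the forms of triple $r$ in bundle $i$, so it does not depend on $q$. Put $\lambda_r=|\partial_\xi J_r|$. The derivatives $\partial_\xi f_{rq}$ and $\partial_\xi f_{r-1,q}$ have opposite signs. Hence, for every $q$,

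$$\lambda_r>0,\qquad \|f_{rq}\|+\|f_{r-1,q}\|=O(\lambda_r). \tag{5}$$

Apply (3) to $J_r$, and then to $f_{1q}-f_{1,q-1}$ with the coordinates exchanged. For $r,q\in\{1,2\}$ we get

$$|A_r\delta_r|=(1+o(1))\lambda_r,\qquad |A'_q\delta'_q|=O(\lambda_2). \tag{6}$$

In particular, $A_r$ and $\delta_r$ are nonzero, and $\lambda_r=o(|A_r|)$.

The two probes of each pair have different labels. By (4), $F$ cannot have the same strict sign at both. In each of the expressions below, the omitted factor of every coefficient is $\frac12+o(1)$.

- On pair (I), $F$ is $f_{02}$ plus the $A'_3$ term at both points. By (5), $|A'_3|=O(\lambda_1)$.
- On pair (II), $F$ is $f_{12}$ plus the $A_2$ term at both points, with the $A'_3$ term added at the second. So $|A_2|=O(\lambda_2+|A'_3|)$, and hence $|A_2|=O(|A'_3|)$.
- On pair (III), $F$ is $f_{0,q-1}$ plus the $A_1$ term at both points, with the $A'_q$ term added at the second. So $|A_1|=O(\lambda_1+|A'_q|)$, and hence $|A_1|=O(|A'_q|)$. In particular, $A'_q\ne0$.

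Write $\lesssim$ for inequality up to an absolute constant. Combining these bounds with (6) gives

$$|A'_q\delta'_q|\lesssim\lambda_2\lesssim|A_2\delta_2|\lesssim|A'_3\delta_2|\lesssim\lambda_1|\delta_2|\lesssim|A_1\delta_1\delta_2|\lesssim|A'_q\delta_1\delta_2| .$$

Dividing by $|A'_q|$, we obtain

$$|\delta'_q|=O(|\delta_1\delta_2|),\qquad q=1,2. \tag{7}$$

### A.6. From Determinants to Precision

For a triple of twins, let $D$ be their determinant in the basis $(x,y,1)$, with each form normalized to have $y$-coefficient $1$. This number does not depend on the edge. The forms $\xi,\eta,1$ have determinant $\pm(a_j-a_i)/\omega^2$ in this basis, so in the zone of $(i,j)$ we have

$$|\delta|=\frac{|D|}{\omega\,|a_j-a_i|}.$$

Let $\mu_i$ be the larger value of $|D|/\omega$ over the two triples of bundle $i$. By (3), (6) and (7), every clean edge $(i,j)$ satisfies

$$0<\mu_i=O(1/Q),\qquad \mu_j\le C\mu_i^2,$$

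where $C\ge1$ is an absolute constant that we may take as large as we need.

Consider a clean path with $K$ edges, and let $(i,j)$ be its last edge. At the first vertex, $C\mu\le Q^{-1/2}$. Each edge at least squares this bound, so

$$C\mu_i\le Q^{-2^{K-2}}. \tag{8}$$

**Weights.** Take either triple of twins in bundle $i$. The determinant of its original weights is a nonzero multiple of $\Delta_W^3$. To obtain $D$, we multiply it by $8Q^2$ and divide by the three weights on $x_2$, each of magnitude at most one. Hence

$$\Delta_W^3\le|D|\le\mu_i.$$

**Activations.** Suppose that $B_A<\infty$, and consider the unit whose coefficient is $A_2$ on the last edge. Let $w$ be the difference of its weights in $z_k$ and $z_0$. Undoing the normalization gives $0<|A_2|\le|w|\omega/(8Q^2)\le|w|$.

At a probe of label $k$ in group $(1,0)$, equations (5) and (6) give

$$0<F=O(\lambda_2)=O(|w|\mu_i).$$

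The noise added to $F$ is symmetric and has density at most $1/(|w|\Delta_A)$. Since the probe is passed,

$$\frac34\le\frac12+\frac{F}{|w|\Delta_A}.$$

Hence $\Delta_A\le C\mu_i$ for large enough $C$.

By (8), both $\Delta_W^3$ and $\Delta_A$ are at most $Q^{-2^{K-2}}$. Taking logarithms proves (1). ∎

## References

Abrahamsen, M., Kleist, L., and Miltzow, T. Training neural networks is $\exists\mathbb R$-complete. In *Advances in Neural Information Processing Systems*, 2021.

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. In *International Conference on Learning Representations*, 2018.

Basu, S., Pollack, R., and Roy, M.-F. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43(6):1002–1045, 1996.

Bertschinger, D., Hertrich, C., Jungeblut, P., Miltzow, T., and Weber, S. Training fully connected neural networks is $\exists\mathbb R$-complete. In *Advances in Neural Information Processing Systems*, 2023.

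Diakonikolas, I., Iakovidis, G., and Ma, M. Polynomial-time robust multiclass linear classification under Gaussian marginals. *arXiv:2605.21428*, 2026.

Gonon, A., Brisebarre, N., Gribonval, R., and Riccietti, E. Approximation speed of quantized vs. unquantized ReLU neural networks and beyond. *arXiv:2205.11874*, 2022.

Goodman, J. E., Pollack, R., and Sturmfels, B. Coordinate representation of order types requires exponential storage. In *ACM Symposium on Theory of Computing*, 1989.

Håstad, J. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.

Mishkin, A., Sahiner, A., and Pilanci, M. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. In *International Conference on Machine Learning*, 2022.

Ou, W., Schenkel, P., and Bölcskei, H. Three quantization regimes for ReLU networks. *arXiv:2405.01952*, 2024.

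Sakr, C., Kim, Y., and Shanbhag, N. Analytical guarantees on numerical precision of deep neural networks. In *International Conference on Machine Learning*, 2017.

Schnitger, G. On depth-reduction and grates. In *IEEE Symposium on Foundations of Computer Science*, pp. 323–328, 1983.

Servedio, R. A. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16(2):180–209, 2007.
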